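# A Short Convergence Proof for the Inexact Entropic Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of Kabbadj's convergence theorem for the iteration

$$x^k\in\varepsilon_k\text{-Argmin}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\}.$$

Here $f$ is proper, convex and lower semicontinuous on $\mathbb R^n$, and $h$ is strictly convex with locally Lipschitz gradient on an open convex set containing $\overline{\operatorname{dom}f}$. If $\inf\lambda_k>0$ and $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$, every bounded sequence of iterates converges to a minimizer of $f$. The proof compares $x^k$ with one point of a segment and sums the resulting inequality. It uses no subdifferentials and no exact proximal points. The original assumptions of strong convexity, joint convexity of $D_h$ and monotonicity of $f(x^k)$ are not needed.

**Keywords:** Convex optimization, Bregman distance, Inexact proximal point algorithm.

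## 1. Introduction

Let $\Gamma_0(\mathbb R^n)$ be the class of proper, convex, lower semicontinuous functions on $\mathbb R^n$. For $f$ in this class, we study the problem

$$(P):\quad \min\{f(x):x\in\mathbb R^n\}.$$

The proximal method of Martinet [12] and Rockafellar [14] solves $(P)$ through a sequence of quadratically regularized problems. Auslender [1] allowed these problems to be solved up to an error in value. Censor and Zenios [2], Eckstein [6], and Chen and Teboulle [3] replaced the quadratic term by the entropic, or Bregman, distance

$$D_h(x,y):=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle .$$

Inexact Bregman methods have been analysed by Kiwiel [9], Eckstein [7], Solodov and Svaiter [15], Zaslavski [17], and Yang and Toh [16], among others. Kabbadj [8] combined the distance $D_h$ with Auslender's error criterion. For bounded iterates and under the hypotheses recalled in Section 3, he proved convergence of the values [8, Theorem 4.5] and, as his main result, convergence of the iterates [8, Theorem 4.9].

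In Section 4 we prove both theorems from the definitions, under weaker hypotheses. The main theorem needs only a gradient estimate (Lemma 2.1) and one application of convexity (Proposition 4.2).

The devices we use have precedents.

- Proposition 4.2 is an inexact form of the three-point inequality of Chen and Teboulle [3]. A Euclidean estimate of the same type, obtained through the exact proximal point, is used by Lin, Mairal and Harchaoui [11].
- A short step along a segment is the usual way to bound the Frank–Wolfe gap by the square root of an error in value [10, Theorem 2].
- The comparison point in Theorem 4.1 is the one used by Nesterov [13] and, with errors in value, by Doikov and Nesterov [5].
- Step 2 of Theorem 4.3 is the standard quasi-Fejér argument [4].

Our contribution is to apply the segment step directly to the Bregman subproblem, which removes the auxiliary sequences of [8].

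We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $\overline C$ for the closure of a set $C$, and $\operatorname{Adh}\{x^k\}$ for the set of cluster points of a sequence. We also put:

1. $\operatorname{dom}f=\{x:f(x)<+\infty\}$;
2. $\varepsilon\text{-Argmin}\,f=\{x:f(x)\le\inf f+\varepsilon\}$;
3. $\operatorname{Argmin}f=0\text{-Argmin}\,f$.

## 2. Preliminaries

Fix a nonempty open convex set $S\subset\mathbb R^n$ and a function $h:S\to\mathbb R$. We use three hypotheses:

$H_1$: $h$ is of class $C^1$ on $S$.

$H_2$: $h$ is strictly convex on $S$.

$H_L$: $\nabla h$ is Lipschitz on each compact convex subset of $S$.

Hypothesis $H_L$ holds when $\nabla h$ is locally Lipschitz, in particular when $h$ is of class $C^2$. Under $H_1$ and $H_2$, the function $D_h$ is continuous and nonnegative on $S\times S$, and $D_h(x,y)=0$ exactly when $x=y$.

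**Lemma 2.1.** *Assume $H_1$ and $H_2$, and let $K\subset S$ be compact and convex. There is a function $\omega:(0,1]\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$ such that*

$$D_h(x+t(u-x),x)\le t\,\omega(t)\qquad\forall x,u\in K,\ \forall t\in(0,1].$$

*Under $H_L$, one may take $\omega(t)=Mt$ for a constant $M$.*

*Proof.* Put $z=x+t(u-x)$ and $d=\operatorname{diam}K$. Then $z\in K$, $\|z-x\|\le td$, and

$$D_h(z,x)\le D_h(z,x)+D_h(x,z)=\langle z-x,\nabla h(z)-\nabla h(x)\rangle\le td\,\|\nabla h(z)-\nabla h(x)\|.$$

The claims follow because $\nabla h$ is uniformly continuous on $K$, and Lipschitz on $K$ under $H_L$. $\square$

## 3. Proximal Point Algorithm

This section recalls the result to be proved. Nothing from [8] is used in our proofs. The algorithm is

$$IP(h):\quad\begin{cases}x^0\in S,\quad \varepsilon_k\ge0,\quad \lambda_k\ge\underline\lambda>0,\\[2pt] x^k\in\varepsilon_k\text{-Argmin}\{f(\cdot)+\lambda_k^{-1}D_h(\cdot,x^{k-1})\},\quad k\ge1,\end{cases}$$

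where $\operatorname{dom}f\subset S$ and the function in braces is $+\infty$ outside $\operatorname{dom}f$.

Kabbadj works with a class $C(S)$ of kernels. Its members satisfy $H_1$, are continuous and strictly convex on $\overline S$, and obey three further conditions on the level sets and limits of $D_h$.

**Theorem 3.1** ([8, Theorems 4.5 and 4.9]). *Let $h\in C(S)$ with $\operatorname{Im}\nabla h=\mathbb R^n$, and let $f\in\Gamma_0(\mathbb R^n)$ with $\overline{\operatorname{dom}f}\subset S$. Let $\{x^k\}$ be a bounded sequence generated by $IP(h)$, with $\varepsilon_k\to0$ and $f(x^k)$ decreasing.*

1. *Then $f(x^k)\to\inf f$ and $\operatorname{Adh}\{x^k\}\subset\operatorname{Argmin}f$.*
2. *If also $\sum\sqrt{\lambda_k\varepsilon_k}<\infty$, $h$ is of class $C^2$ and strongly convex, and $D_h$ is jointly convex, then $x^k\to x^*\in\operatorname{Argmin}f$.*

In [8], part 1 is obtained from the sum rule for $\varepsilon$-subdifferentials, a formula for $\partial_\varepsilon D_h(\cdot,y)$, an auxiliary sequence, and a case distinction on $\{\lambda_k\}$. Part 2 builds on part 1 and introduces the exact proximal points $y^k$. It bounds $\|x^k-y^k\|$ by strong convexity, then passes from $y^k$ to $x^k$ by joint convexity and a Hessian bound.

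## 4. Inexact Entropic Proximal Point Algorithm

Throughout this section we assume only:

**(A)** $h$ satisfies $H_1$ and $H_2$.

**(B)** $f\in\Gamma_0(\mathbb R^n)$ and $\overline{\operatorname{dom}f}\subset S$.

Let $\{x^k\}$ be any sequence generated by $IP(h)$. By definition, for $k\ge1$ we have $x^k\in\operatorname{dom}f$ and

$$f(x^k)+\lambda_k^{-1}D_h(x^k,x^{k-1})\le f(z)+\lambda_k^{-1}D_h(z,x^{k-1})+\varepsilon_k\qquad\forall z\in\operatorname{dom}f.\tag{1}$$

For $u\in\operatorname{dom}f$, let $K_u$ be the closed convex hull of $\{u,x^1,x^2,\dots\}$. It lies in $\overline{\operatorname{dom}f}\subset S$. When $\{x^k\}$ is bounded, $K_u$ is compact, so Lemma 2.1 applies to it.

We begin with the result on values. The proof of the main theorem does not depend on it.

**Theorem 4.1.** *Assume (A) and (B). If $\varepsilon_k\to0$ and the sequence $\{x^k\}$ generated by $IP(h)$ is bounded, then:*

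1. *$f(x^k)\to\inf f$.*
2. *$\operatorname{Adh}\{x^k\}\subset\operatorname{Argmin}f$.*

*Proof.* Fix $u\in\operatorname{dom}f$ and $t\in(0,1]$. For $k\ge2$, take $z=x^{k-1}+t(u-x^{k-1})$ in (1). Convexity of $f$ and Lemma 2.1 on $K_u$ give

$$f(x^k)\le(1-t)f(x^{k-1})+tf(u)+t\,\omega(t)/\underline\lambda+\varepsilon_k .$$

Let $\ell=\limsup f(x^k)$. The case $t=1$ shows that $\ell<+\infty$. Also $\ell>-\infty$, since the lower semicontinuous function $f$ is bounded below on the compact set $K_u$. Taking upper limits, subtracting $(1-t)\ell$ and dividing by $t$, we get

$$\ell\le f(u)+\omega(t)/\underline\lambda .$$

Let $t\to0$. As $u$ is arbitrary, $\ell\le\inf f$, which proves 1. Lower semicontinuity then gives 2. $\square$

For the iterates, we start the segment at $x^k$ instead of $x^{k-1}$.

**Proposition 4.2.** *Assume (A) and (B). Let $k\ge1$, $u\in\operatorname{dom}f$, $t\in(0,1]$ and $z=x^k+t(u-x^k)$. Then*

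$$\lambda_k\big(f(x^k)-f(u)\big)+D_h(u,x^k)\le D_h(u,x^{k-1})+\frac{D_h(z,x^k)+\lambda_k\varepsilon_k}{t}.\tag{2}$$

*Proof.* The function

$$g(y):=\lambda_kf(y)+D_h(y,x^{k-1})-D_h(y,x^k)$$

is finite and convex on $\operatorname{dom}f$, because the difference of the two distances is affine in $y$. Put $r=D_h(z,x^k)+\lambda_k\varepsilon_k$. Multiplied by $\lambda_k$, inequality (1) reads $g(x^k)\le g(z)+r$. By convexity,

$$g(x^k)\le(1-t)g(x^k)+tg(u)+r .$$

Hence $\lambda_kf(x^k)\le g(x^k)\le g(u)+r/t$, which gives (2). $\square$

**Theorem 4.3.** *In addition to (A) and (B), assume:*

1. *$h$ satisfies $H_L$;*
2. *$\sum\sqrt{\lambda_k\varepsilon_k}<+\infty$;*
3. *the sequence $\{x^k\}$ generated by $IP(h)$ is bounded.*

*Then $x^k\to x^*$ for some $x^*\in\operatorname{Argmin}f$, and $f(x^k)\to\inf f$.*

*Proof.* Put $t_k=\sqrt{\lambda_k\varepsilon_k}+2^{-k}$. Then $t_k>0$, $\lambda_k\varepsilon_k\le t_k^2$ and $\sum t_k<\infty$. Choose $k_0\ge1$ such that $t_k\le1$ for $k\ge k_0$.

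Let $u\in\operatorname{dom}f$ and take $t=t_k$ in (2). Lemma 2.1 on $K_u$ gives $D_h(z,x^k)\le M_ut_k^2$, with $M_u$ independent of $k$. With $C_u=M_u+1$, we obtain

$$\lambda_k\big(f(x^k)-f(u)\big)+D_h(u,x^k)\le D_h(u,x^{k-1})+C_ut_k\qquad\forall k\ge k_0.\tag{3}$$

*Step 1: some cluster point is a minimizer.* Summing (3) shows that the partial sums of $\sum\lambda_k(f(x^k)-f(u))$ are bounded above. Since $\lambda_k\ge\underline\lambda>0$, this forces $\liminf f(x^k)\le f(u)$. As $u$ is arbitrary, $\liminf f(x^k)=\inf f$. By boundedness, there is a subsequence with $f(x^{k_j})\to\inf f$ and $x^{k_j}\to x^*$. Lower semicontinuity gives $x^*\in\operatorname{Argmin}f\subset\operatorname{dom}f$.

*Step 2: the whole sequence converges.* Take $u=x^*$ in (3). The first term is now nonnegative, so for $k>k_j\ge k_0$,

$$D_h(x^*,x^k)\le D_h(x^*,x^{k_j})+C_{x^*}\sum_{i>k_j}t_i .$$

The right side tends to $0$ as $j\to\infty$, hence $D_h(x^*,x^k)\to0$. Every cluster point $y$ of $\{x^k\}$ lies in $S$ by (B), so $D_h(x^*,y)=0$ by continuity, and $y=x^*$. The sequence is bounded, so $x^k\to x^*$. Finally, (3) gives

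$$0\le f(x^k)-f(x^*)\le\underline\lambda^{-1}\big(D_h(x^*,x^{k-1})+C_{x^*}t_k\big)\to0.\qquad\square$$

## 5. Conclusion

Every $h\in C(S)$ satisfies (A), and every $h$ of class $C^2$ satisfies $H_L$. Theorems 4.1 and 4.3 therefore contain both parts of Theorem 3.1 in full. They keep the assumptions of [8] that the iterates are bounded, that $\lambda_k\ge\underline\lambda>0$ and that $\overline{\operatorname{dom}f}\subset S$. Under these assumptions:

- The choice $h=\frac12\|\cdot\|^2$ gives the iteration of [1], and $\varepsilon_k=0$ gives that of [2, 3, 6]. The proofs cover both without change.
- The values $f(x^k)$ need not decrease, $\nabla h$ need not be surjective, and $h$ need not be defined on the boundary of $S$.
- Theorem 4.3 applies to $h(x)=\sum_i x_i^4$ on $\mathbb R^n$, although this kernel is not strongly convex and its distance $D_h$ is not jointly convex.
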